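# The Price of Stability in Kernel-Based Learning of Lightly Damped Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel predictor can be made incrementally input-to-state stable (δISS) by restricting its norm. This article determines how much prediction accuracy such a guarantee must cost when it comes from a convex, symmetric, translation-invariant class of predictors. The model order is unrestricted. The data come from a stable linear plant with Gaussian noise and $n$ oscillatory modes of multiplicity $d$ and time constant $T$, for which the best unconstrained mean-square error is one. Under the δISS condition of Scandella, Bin and Parisini, the least error has order $T^{2d-1}$ for every kernel, the same as for the zero predictor. For stationary kernels that are even in each output lag, optimal lag weights and the largest stable norm ball give order $T^{n/(n+4)}$ if $d=1$ and $T^{2d-1-4/(n+2)}$ if $d\ge2$. These rates hold for badly approximable frequencies, and the exponents hold for almost all frequencies. Arbitrary moduli of continuity give $\max\{1,T^{2d-3}\}$, and the best classes of all give $\max\{1,T^{2d-5}\}$. Each of the last three orders is attained by an explicit kernel.

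## I. Introduction

A learned model that carries a stability guarantee can be simulated over long horizons without its errors accumulating. The guarantee is usually obtained by searching only among models that pass a simple test. Since the test also rejects many stable models, it biases the estimate, and no amount of data removes this bias.

For kernel methods, van Waarde and Sepulchre [2] showed that a nonexpansive kernel turns a norm bound into a Lipschitz bound; see also [3]. Scandella, Bin and Parisini [1] applied this idea to autoregressive predictors of order $m$. They obtain δISS by restricting the hyperparameters and requiring $m|f|_k^2<1$. Weight conditions play the same role for neural predictors [4]. A bias toward overly damped models has been observed with other stability constraints [5]. The concluding section of [1] leaves two questions open: how large the loss of accuracy is, and whether weaker conditions, such as non-Lipschitz continuity conditions, can remove it. We know of no earlier lower bound on this loss that applies to whole families of kernels and tests.

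In this article, we answer both questions for translation-invariant tests. For a linear plant with Gaussian noise and $n$ modes of multiplicity $d$ and time constant $T$, the least mean-square prediction error has the following order. Without constraints it equals one.

| Source of the δISS guarantee | $d=1$ | $d\ge2$ |
|---|---|---|
| The condition of [1], any kernel | $T$ | $T^{2d-1}$ |
| Any ball of a stationary kernel even in each output lag (badly approximable frequencies) | $T^{n/(n+4)}$ | $T^{2d-1-4/(n+2)}$ |
| Any modulus of continuity, any kernel | $1$ | $T^{2d-3}$ |
| Any convex, symmetric, translation-invariant class | $1$ | $\max\{1,T^{2d-5}\}$ |

Every entry is both an upper and a lower bound, with the model order and the hyperparameters optimized. The second row covers the linear, Gaussian, Matérn and NARX kernels of [1], with arbitrary lag weights. For these kernels, a single damped oscillator already costs $T^{1/5}$, and the exponent has a number-theoretic origin. Kernels that couple the lags remove this cost. Still, a modulus of continuity can cancel only one pole at each frequency, and no class in the last row can cancel more than two.

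Several ingredients are classical. Gaussian linearization goes back to Bussgang [6], and averaging has long been used to compare time-varying and time-invariant designs [7]. Slit domains describe gain margins in the work of Tannenbaum [8], and Koebe-type estimates have been used for delayed feedback [9]. The condition $\sum_j|b_j|<1$ is known as superstability [10]. Rational approximation of angles also governs the eigenvalues of stochastic matrices [11]. What we add is an exact reduction from classes of nonlinear predictors to sets of polynomials, a decimation argument for moduli of continuity, and the sharp rates.

The results have limits. They concern δISS and one-step prediction. They do not cover tests that depend on the position of the regressor, apart from the small-signal statement in Remark 2. The constructions use the plant's poles and show what is attainable; we do not study their sample complexity.

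*Paper organization.* Section II defines the classes and their prices. Section III reduces the problem to one about polynomials. Section IV gives the rates. Section V finds the stability radius of common kernels, and Section VI works out an example. Proofs are in the Appendix.

*Notations.* $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $|\xi|_P^2:=\xi^\top P\xi$. The distance from $\phi$ to $\mathbb Z^n$ in the maximum norm is $\langle\phi\rangle$. $\mathbb D$ is the open unit disc, and $\|F\|^2$ is the mean of $|F|^2$ on its boundary. A vector $b\in\mathbb R^m$ is identified with the polynomial $b(z)=\sum_{j=1}^mb_jz^j$. A tilde denotes the difference of two values or solutions. A periodic linear recursion is *non-expanding* if its monodromy matrix has spectral radius at most one.

## II. Problem Formulation

For an order $m\ge1$, let $x_t:=(y_{t-1},\dots,y_{t-m})$, $v_t:=(u_t,\dots,u_{t-m})$ and $\xi_t:=(x_t,v_t)$. A predictor $f:\mathbb R^{2m+1}\to\mathbb R$ defines the system

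$$\Sigma(f):\qquad y_t=f(x_t,v_t)+\varepsilon_t .$$

Following [1], we call $f$ *δISS* if there are $\alpha\in\mathcal{KL}$ and $\kappa\in\mathcal K$ such that any two solutions of $\Sigma(f)$ satisfy

$$|\tilde x_t|\le\alpha(|\tilde\xi_0|,t)+\kappa\Big(\max_{0\le s\le t}\big(|\tilde u_s|+|\tilde\varepsilon_s|\big)\Big).\tag{1}$$

Taking $t=1$ shows that a δISS predictor is uniformly continuous, so it grows at most linearly. Induction over blocks of $m$ samples shows that $f$ is δISS whenever

$$|\tilde f|\le\mu|\tilde x|_\infty+\omega(|\tilde v|)\quad\text{for some }\mu<1,\ \omega\in\mathcal K.\tag{2}$$

**Definition 1.** An *invariant certificate* of order $m$ is a nonempty set $\mathcal C$ of δISS predictors such that:

- $\mathcal C$ is convex, closed under pointwise limits, and $\mathcal C=-\mathcal C$;
- if $f\in\mathcal C$, then $f(\cdot+\xi)+c\in\mathcal C$ for all $\xi\in\mathbb R^{2m+1}$ and $c\in\mathbb R$.

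We denote by $\mathsf I$ the family of all invariant certificates, of all orders, and consider three subfamilies.

- $\mathsf M$ (*modulus*): certificates of the form $\{f:|\tilde f|\le\psi(\tilde\xi)\}$, where $\psi:\mathbb R^{2m+1}\to[0,\infty]$ is arbitrary.
- $\mathsf L$ (*lag-symmetric*): certificates preserved by changing the sign of any one coordinate of $x$.
- $\mathsf S$: the sets $\{f:|\tilde f|^2\le\frac\mu m|\tilde x|^2+\omega(|\tilde v|)\}$ with $\mu\in[0,1)$ and $\omega\in\mathcal K$.

By (2), $\mathsf S\subset\mathsf L\cap\mathsf M$. Every predictor that [1, Prop. 3 or Thm. 4] certifies as δISS lies in a member of $\mathsf S$, whatever the kernel.

For a kernel $k$, let $B_r$ be the closed ball of radius $r$ in its reproducing kernel Hilbert space, and let

$$h(\xi,\xi'):=k(\xi,\xi)-2k(\xi,\xi')+k(\xi',\xi').$$

Every $f\in B_r$ satisfies $|\tilde f|^2\le r^2h$. Hence $\mathsf M$ covers every test that uses only a bound on $h$ in terms of $\xi-\xi'$. The next result, proved in Appendix A, covers balls whose stability is established by any means.

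**Proposition 1.** *Suppose that $h$ depends only on $\xi-\xi'$ and that all members of $B_r$ are δISS. Then $B_r+\mathbb R\in\mathsf I$. If $h$ is also even in each coordinate of $x-x'$, then $B_r+\mathbb R\in\mathsf L$.*

The data are generated by the stationary solution of

$$A(q^{-1})y_t=u_t+e_t .\tag{3}$$

Here $q^{-1}$ is the unit delay, and $A$ is a real polynomial with $A(0)=1$ and no zeros in $\overline{\mathbb D}$. The noise $e$ is i.i.d. standard Gaussian. The input $u$ is i.i.d., centered, of unit variance, and independent of $e$.

The *risk* of $f$ is $R(f):=\mathbb E(y_t-f(\xi_t))^2$. The plant's own predictor is δISS and has the least possible risk, one. The *price* of a family $\mathsf X$ is

$$\Pi_{\mathsf X}(A):=\inf\{R(f):f\in\mathcal C,\ \mathcal C\in\mathsf X\}.$$

It bounds from below the risk of any algorithm that returns a predictor certified by $\mathsf X$, for every dataset and every rule for selecting the hyperparameters and the order.

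## III. Methodology

### A. Averaging and linearization

Define $J_A(b):=\|(1-b)/A\|^2\ge1$. The first lemma replaces a nonlinear predictor by a slope that occurs in the same certificate. The second turns δISS into a condition on slopes. Both are proved in Appendix B.

**Lemma 1.** *Let $f\in\mathcal C\in\mathsf I$. There is $g\in\mathcal C$ such that $g(\cdot,0)$ is $C^1$ and $b:=\nabla_xg(0,0)$ satisfies $J_A(b)\le R(f)$.*

**Lemma 2.** *Let $g$ be δISS with $g(\cdot,0)$ of class $C^1$. For every periodic sequence $y$, the recursion $\eta_t=\sum_j\partial_{x_j}g(x_t,0)\,\eta_{t-j}$ is non-expanding.*

### B. The exact price of a family

Consider the recursion

$$\eta_t=\gamma_t\sum_jb_j\eta_{t-j},\qquad\gamma_t\in[-1,1],\tag{4}$$

and the following sets of real polynomials with $b(0)=0$, of any degree:

$$\begin{aligned}
\mathcal B_{\mathsf L}&:=\{b:\textstyle\sum_j|b_j|\le1\},\\
\mathcal B_{\mathsf M}&:=\{b:\text{(4) is non-expanding for every periodic }(\gamma_t)\},\\
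\mathcal B_{\mathsf I}&:=\{b:b(\mathbb D)\cap\mathbb R\subset(-1,1)\}.
\end{aligned}$$

For constant $\gamma$, the sequence $z^{-t}$ solves (4) exactly when $\gamma b(z)=1$. Thus $b\in\mathcal B_{\mathsf I}$ if and only if (4) is non-expanding for all constant gains. In particular, $\mathcal B_{\mathsf M}\subset\mathcal B_{\mathsf I}$.

**Theorem 1.** *For every plant (3) and every $\mathsf X\in\{\mathsf L,\mathsf M,\mathsf I\}$,*

$$\Pi_{\mathsf X}(A)=\inf_{b\in\mathcal B_{\mathsf X}}J_A(b).$$

*The price is approached within δISS unit balls of the following kernels: Gaussian kernels with a diagonal metric for $\mathsf L$; Gaussian kernels with a general positive semidefinite metric for $\mathsf M$; and sums of a linear and a Gaussian kernel for $\mathsf I$.*

The proof is in Appendix C.

**Remark 1.** The proof of Lemma 1 only uses that $y=\bar y+e/A$ with $(u,\bar y)$ independent of $e$. All our lower bounds therefore hold for any open-loop input and any nonlinear response $\bar y$, provided that the disturbance is $e/A$.

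**Remark 2.** For small signals, the bound $\Pi_{\mathsf I}$ needs no invariance. Let $f\in C^1$ belong to a δISS ball of an arbitrary kernel. Lemma 2, applied to $\gamma f$ for $|\gamma|\le1$, gives $b:=\nabla_xf(0)\in\mathcal B_{\mathsf I}$. If $u$ and $e$ are multiplied by $s$, Fatou's lemma yields $\liminf_{s\to0}s^{-2}R(f)\ge J_A(b)\ge\Pi_{\mathsf I}(A)$.

## IV. Learning Lightly Damped Systems

### A. How many poles can be cancelled

For $J_A(b)$ to be small, $1-b$ must nearly vanish at the zeros of $A$ that lie close to the unit circle. The following result, proved in Appendix D, limits the order of vanishing.

**Proposition 2.** *Let $b$ be a real polynomial with $b(0)=0$, and let $z\in\mathbb D$.*

- **A.** *If $b\in\mathcal B_{\mathsf I}$, then $|1-b(z)|\ge(1-|z|)^2/4$.*
- **B.** *If $b\in\mathcal B_{\mathsf M}$, then $|1-b(z)|\ge(1-|z|)/4$.*
- **C.** *If $|b|\le1$ on $\mathbb D$, then $b\in\mathcal B_{\mathsf M}$ and $(3b-b^3)/2\in\mathcal B_{\mathsf I}$.*

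The Cauchy–Schwarz inequality for Taylor coefficients gives

$$J_A(b)\ge(1-|z|^2)\,\frac{|1-b(z)|^2}{|A(z)|^2},\qquad z\in\mathbb D.\tag{5}$$

Together with Theorem 1, this yields bounds for all plants.

**Corollary 1.** *For every plant (3),*

$$\Pi_{\mathsf M}(A)\ge\sup_{z\in\mathbb D}\frac{(1-|z|)^3}{16|A(z)|^2},\qquad\Pi_{\mathsf I}(A)\ge\sup_{z\in\mathbb D}\frac{(1-|z|)^5}{16|A(z)|^2}.$$

### B. Sharp rates

Fix integers $n,d\ge1$ and frequencies $0<\theta_1<\dots<\theta_n<\pi$. For $T\ge2$, let $\lambda:=1-1/T$ and

$$A_T(z):=Q(\lambda z)^d,\qquad Q(z):=\prod_{l=1}^n(1-2z\cos\theta_l+z^2).$$

The symbol $\asymp$ denotes equality up to positive factors that depend only on $n$, $d$ and $\theta$.

The vector $\phi:=\theta/\pi$ is *badly approximable* if $\inf_{j\ge1}j^{1/n}\langle j\phi\rangle>0$. Such vectors exist for every $n$, and for $n=1$ they include the quadratic irrationals [12]. The next theorem is our main result. It is proved in Appendix E.

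**Theorem 2.** *The plants $A_T$ have the following prices.*

- **A.** *For every $\theta$, $\Pi_{\mathsf S}(A_T)\asymp R(0)\asymp T^{2d-1}$.*
- **B.** *Let $p:=n/(n+4)$ if $d=1$, and $p:=2d-1-4/(n+2)$ if $d\ge2$. If $\theta/\pi$ is badly approximable, then $\Pi_{\mathsf L}(A_T)\asymp T^p$. For almost every $\theta$, $\Pi_{\mathsf L}(A_T)=T^{p+o(1)}$ as $T\to\infty$.*
- **C.** *For every $\theta$, $\Pi_{\mathsf M}(A_T)\asymp\max\{1,T^{2d-3}\}$.*
- **D.** *For every $\theta$, $\Pi_{\mathsf I}(A_T)\asymp\max\{1,T^{2d-5}\}$.*

The mechanism behind **B** is as follows. A lag-symmetric certificate can essentially only average past outputs, with signs. To predict an oscillation, it must use lags at which all the modes nearly return to phase. Among lags up to $K$, the best phase error is of order $K^{-1/n}$, and averaging reduces its effect to $K^{-2/n}$. Looking back $K$ samples also lets new noise accumulate. For $d=1$, these two effects give the risk $K+TK^{-4/n}$.

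**Remark 3.** The arithmetic hypothesis in **B** cannot be dropped. If $j\theta/\pi\in\mathbb Z^n$ for some $j\ge1$, then $b=z^{2j}$ and estimate (10) below give $\Pi_{\mathsf L}(A_T)=O(\max\{1,T^{2d-3}\})$.

**Remark 4.** Let $\theta/\pi$ be badly approximable. Appendix E also shows that a certificate in $\mathsf L$ of order $m$ has risk at least $cT^{2d-1}m^{-4/n}$, with $c>0$ independent of $T$ and $m$. For $d=1$, the optimal rate thus requires an order of at least a constant times $T^{n/(n+4)}$, although the plant has order $2n$.

## V. Stability Radius of Common Kernels

For smooth lag-symmetric kernels, the radius at which a ball loses stability can be computed. The following result is proved in Appendix F.

**Proposition 3.** *Let $k$ be $C^2$. Suppose that $h$ depends only on $\xi-\xi'$ and is even in each coordinate of $x-x'$. Put $\Lambda_k:=\sum_{j=1}^m\partial_{x_j}\partial_{x'_j}k(0,0)$. If $r^2\Lambda_k<1$, every member of $B_r$ is δISS. If $r^2\Lambda_k>1$, some member is not.*

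In the notation of [1, Props. 7, 9, 10], the linear, Gaussian and Matérn kernels have $\Lambda_k=m\tau$, $2m\tau\gamma$ and $3m\tau\gamma^2$, respectively. On the boundary of their $0$-δviability sets, $\Lambda_k=m$. Hence the factor $m$ in the constraint of [1] is optimal for these kernels.

For the NARX kernel of [1, Prop. 11], whose summands each involve $p$ output lags, $\Lambda_k=2\gamma\tau p\,\pi(\xi,p)$, again in the notation of [1]. There the factor $m$ can be replaced by $p$.

## VI. An Example

Take $n=d=1$ and $\theta=\pi\phi$ with $\phi=(\sqrt5-1)/2$. The plant is a second-order oscillator. Under the condition of [1], the least risk has order $T$, whatever the kernel and the model order.

For $\mathsf L$, use the Fibonacci numbers, which satisfy $F_j\phi-F_{j-1}=(-1)^{j+1}\phi^j$. The polynomial

$$b(z)=\phi^2z^{2F_j}+\phi\,z^{2F_{j+1}}$$

has weights summing to one, and its two weighted phase errors cancel. Hence $|1-b(e^{i\theta})|=O(F_j^{-2})$. By (10), the choice $F_j\asymp T^{1/5}$ gives $J_{A_T}(b)=O(T^{1/5})$. By Theorem 2, no lag-symmetric certificate achieves a smaller order.

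For $\mathsf M$, put $c=\cos\theta$ and take high-degree Taylor polynomials of

$$b(z)=\frac{c\lambda z-\lambda^2z^2}{1-c\lambda z}.$$

This function is bounded by $\lambda$ on $\mathbb D$ (Appendix E), and $(1-b)/A_T=1/(1-c\lambda z)$. Hence $\Pi_{\mathsf M}(A_T)\le1/\sin^2\theta<1.16$ for every $T$. A Gaussian kernel whose metric couples the lags therefore guarantees δISS at a cost below 16%.

## VII. Concluding Remarks

We have determined the order of the least prediction error that four families of δISS certificates allow on lightly damped plants. The condition of [1] can be improved by polynomial factors in the time constant, first by weighting the lags and then by coupling them. Moduli of continuity keep the price bounded only for simple modes, and general invariant certificates only up to multiplicity two. A bounded price at higher multiplicity requires a test outside Definition 1, for example a nonconvex or position-dependent one. How many samples are needed to learn a good metric for the kernels of Theorem 1 remains open.

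## Appendix

### A. Proof of Proposition 1

We claim that $f\in B_r+\mathbb R$ if and only if

$$\Big(\sum_ic_if(\xi_i)\Big)^2\le-\frac{r^2}2\sum_{i,j}c_ic_jh(\xi_i,\xi_j)$$

for all finite families with $\sum_ic_i=0$. The right side equals $r^2|\sum_ic_ik(\cdot,\xi_i)|_k^2$, so necessity follows from Cauchy–Schwarz.

Conversely, the inequality makes $\sum_ic_ik(\cdot,\xi_i)\mapsto\sum_ic_if(\xi_i)$ a well-defined functional of norm at most $r$ on such sums. The Riesz theorem gives $g\in B_r$ with the same increments as $f$, which proves the claim.

These inequalities define a convex, symmetric, pointwise closed set. It is preserved by every bijection of $\mathbb R^{2m+1}$ that preserves $h$. Finally, adding a constant to a predictor does not affect (1). ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Write $y=\bar y+w$ with $\bar y=u/A$ and $w=e/A$. Fix $t$ and a realization of $u$ for which the conditional risk is at most $R(f)$. Let $\bar x_t:=(\bar y_{t-1},\dots,\bar y_{t-m})$ and $W:=(w_{t-1},\dots,w_{t-m})$. The vector $W$ is centered Gaussian with an invertible covariance $\Gamma$. Define

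$$f_0(x,v):=f(x+\bar x_t,v+v_t)-\bar y_t,\qquad g(x,v):=\mathbb E f_0(x+W,v).$$

Then $f_0\in\mathcal C$, and the conditional risk is $\mathbb E(w_t-f_0(W,0))^2$.

Approximate $W$ almost surely by finitely valued variables bounded by $|W|+1$. Since $f_0$ is continuous and grows at most linearly, dominated convergence shows that $g$ is a pointwise limit of convex combinations of translates of $f_0$. Thus $g\in\mathcal C$.

Differentiating the Gaussian density shows that $g(\cdot,0)$ is smooth and that

$$b=\Gamma^{-1}\mathbb E[Wf_0(W,0)].$$

Hence $\Delta:=f_0(W,0)-b^\top W$ is orthogonal to the coordinates of $W$. It is also orthogonal to $w_t$, because $w_t$ is a linear function of $W$ plus a centered variable independent of $W$. Therefore

$$R(f)\ge\mathbb E(w_t-b^\top W)^2+\mathbb E\Delta^2\ge J_A(b).\qquad∎$$

*Lemma 2.* With $u=0$ and $\varepsilon_t:=y_t-g(x_t,0)$, the sequence $y$ solves $\Sigma(g)$. For these inputs, the map that advances the state by one period is $C^1$ and fixes $x_0$. By (1), this fixed point is Lyapunov stable. A fixed point of a $C^1$ map is unstable if the Jacobian has an eigenvalue of modulus greater than one [13]. Here the Jacobian is the monodromy matrix of the stated recursion. ∎

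### C. Proof of Theorem 1

*1) Lower bounds.* Let $f\in\mathcal C\in\mathsf X$, and take $g$ and $b$ from Lemma 1. It suffices to prove that $b\in\mathcal B_{\mathsf X}$.

*Case $\mathsf I$.* We have $\gamma g\in\mathcal C$ for $|\gamma|\le1$. Lemma 2 with $y=0$ gives $b\in\mathcal B_{\mathsf I}$.

*Case $\mathsf L$.* Changing signs of coordinates produces a member of $\mathcal C$ with slope $(|b_j|)_j$. By the previous case, $\sum_j|b_j|z^j\ne1$ for $z\in(0,1)$. Hence $\sum_j|b_j|\le1$.

*Case $\mathsf M$.* Assume $b\ne0$, and let $(\gamma_t)$ have period $N$. Passing to a multiple of $N$, we may assume $N\ge2m$.

On $N$-periodic sequences, the functionals $y\mapsto b^\top x_t$, $t=1,\dots,N$, are distinct. Otherwise, the vector $b$ padded with zeros to length $N$ would have a cyclic period of at most $N/2$. Since it has at least $N/2$ consecutive zeros, it would vanish.

Choose $y$ at which these functionals take distinct values. For all small $s>0$, the $N$ numbers $g(sx_t,0)$ are then distinct. So there is $\varphi\in C^1(\mathbb R)$ with

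$$|\varphi'|\le1,\qquad\varphi'(g(sx_t,0))=\gamma_t\quad(t=1,\dots,N).$$

The predictor $\varphi\circ g$ obeys the same modulus as $g$, so it belongs to $\mathcal C$. By Lemma 2 along $sy$, the recursion with coefficients $\gamma_t\nabla_xg(sx_t,0)$ is non-expanding. Let $s\to0$. By continuity of the spectral radius, (4) is non-expanding.

*2) Upper bounds.* Fix $b\in\mathcal B_{\mathsf X}$, $\rho\in(0,1)$ and an order $m\ge\deg b$. Put $a(z):=b(\rho z)$. Let $\beta\in\mathbb R^{m+1}$ collect the first $m+1$ Taylor coefficients of $(1-\rho a)/A$. The linear predictor $\ell(x,v):=\rho a^\top x+\beta^\top v$ has risk

$$R(\ell)=J_A(\rho a)+\Big\|\frac{1-\rho a}{A}-\sum_{j=0}^m\beta_jz^j\Big\|^2 .$$

This tends to $J_A(b)$ as $m\to\infty$ and then $\rho\to1$. It remains to approximate $\ell$ within a suitable ball. Choose $U>0$ with $\rho^2+|\beta|^2/U\le1$.

For $\mathsf L$ and $\mathsf M$, take $P=\operatorname{diag}(P_x,UI_{m+1})$, with $P_x$ specified below, and

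$$k_s(\xi,\xi'):=s^{-2}\exp\big(-s^2|\xi-\xi'|_P^2/2\big).$$

Its unit ball lies in the set $\mathcal C_P:=\{f:|\tilde f|\le|\tilde\xi|_P\}$.

We use the following property of $C^2$ kernels [14, Sec. 4.3]: the functions $\partial_{\xi'_j}k(\cdot,0)$ belong to the Hilbert space, and their Gram matrix is $[\partial_{\xi_i}\partial_{\xi'_j}k(0,0)]$. Thus, for any vector $c$, the function

$$f_s(\xi):=c^\top P\xi\,\exp\big(-s^2|\xi|_P^2/2\big)$$

has norm $|c|_P$. If $c^\top P\xi=\ell(\xi)$, dominated convergence gives $R(f_s)\to R(\ell)$ as $s\to0$.

*Case $\mathsf L$.* Take $P_x=\operatorname{diag}(|a_j|)$ and $c=(\rho\operatorname{sgn}a,\beta/U)$. Then $c^\top P\xi=\ell(\xi)$ and $|c|_P\le1$. Members of $\mathcal C_P$ satisfy (2) with $\mu=\sqrt\rho$, so $\mathcal C_P\in\mathsf L$.

*Case $\mathsf M$.* Take $P_x=aa^\top$ and $c=(\rho a/|a|^2,\beta/U)$, with zero first block if $a=0$. Again $c^\top P\xi=\ell(\xi)$ and $|c|_P\le1$. For $f\in\mathcal C_P$, differences of solutions satisfy

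$$\tilde y_t=\gamma_ta^\top\tilde x_t+\delta_t,\qquad|\gamma_t|\le1,\quad|\delta_t|\le\sqrt U|\tilde v_t|+|\tilde\varepsilon_t|.$$

The Berger–Wang theorem [15] states that the joint spectral radius of a bounded set of matrices equals the supremum of $\operatorname{spr}(M_1\cdots M_N)^{1/N}$ over all finite products, where $\operatorname{spr}$ is the spectral radius. Since $b\in\mathcal B_{\mathsf M}$, the companion matrices of (4) have joint spectral radius at most one. Replacing $b$ by $a$ multiplies solutions by $\rho^t$. The recursion for $\tilde y$ is therefore uniformly exponentially stable, and $\mathcal C_P\in\mathsf M$.

*Case $\mathsf I$.* Take

$$k(\xi,\xi')=(a^\top x)(a^\top x')+Uv^\top v'+s^2e^{-|\xi-\xi'|^2/2}.$$

Its unit ball contains $\ell$. Every member of this ball is the sum of $\gamma a^\top x$ with $|\gamma|\le1$, a linear function of $v$, and an $s$-Lipschitz function.

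The polynomials $1-\gamma a$ have no zeros in $|z|<1/\rho$. By compactness, the corresponding linear recursions are exponentially stable, uniformly in $\gamma\in[-1,1]$. For small $s$, variation of constants shows that every member of the ball is δISS. Proposition 1 completes the proof. ∎

### D. Proof of Proposition 2

Let $H$ be analytic in $\mathbb D$ with $H(0)=1$, and suppose that $H$ omits $(-\infty,0]$. Its principal square root has positive real part. The classical estimates for such functions [16, Ch. 2] give

$$|H(z)|\ge\Big(\frac{1-|z|}{1+|z|}\Big)^2,\qquad|H'(0)|\le4.\tag{6}$$

*1) Proof of* **A**. Apply (6) to $H=1-b$.

*2) Proof of* **B**. Since $b\in\mathcal B_{\mathsf I}$, the function $G:=1/(1-b)=\sum_{j\ge0}G_jz^j$ is analytic in $\mathbb D$. Fix $N\ge1$ and consider the decimated series

$$H(\sigma):=\sum_{i\ge0}G_{iN}\sigma^i.$$

We show that $H$ omits $(-\infty,0]$. Suppose that $H(\sigma)=-s$ with $s\ge0$ and $0<|\sigma|<1$. For $t\in\mathbb Z$, define

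$$\eta_t:=\sum_{i\in\mathbb Z,\ iN\le t}\sigma^{-i}G_{t-iN}.$$

The series converges absolutely, and $\eta_{t+N}=\sigma^{-1}\eta_t$.

Because $(1-b)G=1$, the quantity $\eta_t-\sum_jb_j\eta_{t-j}$ equals $\sigma^{-i}$ when $t=iN$ and vanishes otherwise. In particular, $\eta\not\equiv0$. Moreover, $\eta_{iN}=\sigma^{-i}H(\sigma)=-s\sigma^{-i}$, so

$$\sum_jb_j\eta_{iN-j}=-(1+s)\sigma^{-i}.$$

Thus $\eta$ solves (4) with $\gamma_t=s/(1+s)$ at multiples of $N$ and $\gamma_t=1$ elsewhere. The monodromy matrix then has the eigenvalue $1/\sigma$, which contradicts $b\in\mathcal B_{\mathsf M}$.

By (6), $|G_N|\le4$ for every $N\ge1$. Hence $|G(z)|\le4/(1-|z|)$.

*3) Proof of* **C**. An eigenvalue of modulus greater than one would give a nonzero solution of (4) on $\mathbb Z$ that decays exponentially as $t\to-\infty$. By the Schwarz lemma, $|b(z)/z|\le1$. Parseval's identity and causality then give

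$$\sum_{s\le t}|\eta_s|^2\le\sum_{s\le t}\Big|\sum_jb_j\eta_{s-j}\Big|^2\le\sum_{s\le t-1}|\eta_s|^2 .$$

So $\eta_t=0$ for all $t$, a contradiction. Hence $b\in\mathcal B_{\mathsf M}$.

For $w=x+iy\in\mathbb D$, we have $\operatorname{Im}(3w-w^3)=y(3-3x^2+y^2)$, which vanishes only if $y=0$. The cubic $(3w-w^3)/2$ maps $(-1,1)$ into itself. Since $b(\mathbb D)\subset\mathbb D$, the second claim follows. ∎

### E. Proof of Theorem 2

Below, $c$ and $C$ are positive constants independent of $T$, $m$, $K$ and $b$. Let $Z:=\{e^{\pm i\theta_l}:1\le l\le n\}$.

*1) Preliminary estimates.* If $\zeta\in Z$ and $0\le r\le\lambda$, then $1-\lambda r\le2(1-r)$, so $|A_T(r\zeta)|\le C(1-r)^d$. By (5),

$$J_{A_T}(b)\ge c\,(1-r)^{1-2d}\,|1-b(r\zeta)|^2.\tag{7}$$

If $|z|=1$ and $\zeta$ is a point of $Z$ nearest to $z$, then

$$|Q(\lambda z)|\asymp T^{-1}+|z-\zeta|.\tag{8}$$

This follows from $|1-\lambda\bar\zeta z|^2=T^{-2}+\lambda|z-\zeta|^2$. Consequently, for each fixed integer $j$,

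$$\|Q(\lambda\,\cdot)^{-j}\|^2\le C\max\{1,T^{2j-1}\}.\tag{9}$$

Put $E_1(K):=K$, and $E_d(K):=T^{2d-3}K^2$ for $d\ge2$. Let $b\in\mathcal B_{\mathsf L}$ have degree at most $K\ge1$. On the unit circle, $|b(z)-b(\zeta)|\le\min\{2,K|z-\zeta|\}$. Also,

$$\int_0^\infty\frac{\min\{1,Ks\}^2}{(T^{-1}+s)^{2d}}\,ds\le CE_d(K).$$

Combining these facts with (8) and (9) gives

$$J_{A_T}(b)\le C\Big(E_d(K)+T^{2d-1}\max_{\zeta\in Z}|1-b(\zeta)|^2\Big).\tag{10}$$

*2) Proof of* **A**. For a certificate in $\mathsf S$ of order $m$, the slope in Lemma 1 satisfies $|b|^2\le1/m$. Hence

$$\operatorname{Re}b(\lambda e^{i\theta_1})\le\Big(\frac1m\sum_{j=1}^m\cos^2j\theta_1\Big)^{1/2}.$$

Each of these averages is less than one, and they converge to $1/2$. Their supremum is therefore less than one. Now (7) with $r=\lambda$ gives $\Pi_{\mathsf S}\ge cT^{2d-1}$. Conversely, by (9),

$$\Pi_{\mathsf S}\le R(0)=2\|1/A_T\|^2\le CT^{2d-1}.$$

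*3) Proof of* **C** *and* **D**. The lower bounds follow from Theorem 1, Proposition 2, estimate (7) with $r=\lambda$, and $J_{A_T}\ge1$.

For the upper bounds, define

$$G(z):=\frac1{2n}\sum_{\zeta\in Z}\frac1{1-\bar\zeta z},\qquad a:=1-\frac1G .$$

We have $G(0)=1$, and $\operatorname{Re}G\ge1/2$ on $\overline{\mathbb D}\setminus Z$. So $a(0)=0$ and $|a|\le1$ on $\mathbb D$. The polynomial $QG$ has no zeros in $\overline{\mathbb D}$, since at each point of $Z$ a simple zero of $Q$ meets a simple pole of $G$. Hence $|1-a|\le C|Q|$ on $\overline{\mathbb D}$.

The function $a_\lambda(z):=a(\lambda z)$ has real Taylor coefficients and is bounded by $\lambda<1$ on $\overline{\mathbb D}$. Its Taylor polynomials converge uniformly there, so they eventually satisfy the hypothesis of Proposition 2.**C**. Note also that

$$1-\tfrac12(3w-w^3)=\tfrac12(1-w)^2(2+w).$$

Theorem 1 now yields

$$\Pi_{\mathsf M}\le\Big\|\frac{1-a_\lambda}{A_T}\Big\|^2\le C\|Q(\lambda\,\cdot)^{1-d}\|^2,\qquad
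\Pi_{\mathsf I}\le\frac94\Big\|\frac{(1-a_\lambda)^2}{A_T}\Big\|^2\le C\|Q(\lambda\,\cdot)^{2-d}\|^2 .$$

Estimate (9) gives the claimed orders. For $n=1$, $a_\lambda$ is the function used in Section VI.

*4) Lower bound in* **B**. Suppose that, for some $\nu\ge1/n$ and $c_0\in(0,1]$,

$$\langle j\phi\rangle\ge c_0j^{-\nu}\qquad\text{for all }j\ge1.\tag{11}$$

For badly approximable $\phi$, this holds with $\nu=1/n$. For almost every $\phi$, it holds for every $\nu>1/n$ by the Borel–Cantelli lemma. Constants may now depend on $\nu$ and $c_0$.

Let $b\in\mathcal B_{\mathsf L}$ and $1\le K\le T$. For $0\le r<1$,

$$1-\operatorname{Re}b(re^{i\theta_l})\ge\Big(1-\sum_j|b_j|\Big)+\sum_j|b_j|\big(1-r^j|\cos j\theta_l|\big),\tag{12}$$

and all terms on the right are nonnegative.

Suppose first that $\sum_{j\le K}|b_j|\ge1/2$. For $j\le K$,

$$\sum_l\big(1-|\cos j\theta_l|\big)\ge2\langle j\phi\rangle^2\ge2c_0^2K^{-2\nu}.$$

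Summing (12) over $l$ with $r=\lambda$, we find $\zeta\in Z$ with $|1-b(\lambda\zeta)|\ge c_0^2K^{-2\nu}/n$. By (7),

$$J_{A_T}(b)\ge cT^{2d-1}K^{-4\nu}.$$

Suppose instead that $\sum_{j\le K}|b_j|<1/2$. Then (12) gives $|1-b(r\zeta)|\ge(1-r^K)/2$ for all $\zeta\in Z$. If $d=1$, use (7) with $r=1-1/K$. If $d\ge2$, use (7) with $r=\lambda$ and $1-\lambda^K\ge K/(2T)$. In either case, $J_{A_T}(b)\ge cE_d(K)$.

We have shown that

$$\Pi_{\mathsf L}(A_T)\ge c\min\{E_d(K),\,T^{2d-1}K^{-4\nu}\}.$$

Choose $K=T^{1/(1+4\nu)}$ if $d=1$, and $K=T^{1/(1+2\nu)}$ if $d\ge2$. The resulting exponents are $1/(1+4\nu)$ and $2d-3+2/(1+2\nu)$. They equal $p$ at $\nu=1/n$ and are continuous in $\nu$.

For Remark 4, take $K=m$. The first case does not use $K\le T$. In the second case, the first term of (12) exceeds $1/2$, so $J_{A_T}(b)\ge cT^{2d-1}$.

*5) Upper bound in* **B**. For $1\le K\le T$, consider the lattice

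$$\mathcal L:=\big\{\big(j/K,\ K^{1/n}(j\phi-\mathbf k)\big):j\in\mathbb Z,\ \mathbf k\in\mathbb Z^n\big\}\subset\mathbb R^{n+1},$$

which has covolume one. A nonzero point with $j=0$ or $|j|>K$ has maximum norm at least one. By (11), every other nonzero point has maximum norm at least $c_0K^{1/n-\nu}$.

Minkowski's second theorem [12] states that the successive minima of a lattice of covolume one, in the maximum norm, have product at most one. So $\mathcal L$ contains $n+1$ linearly independent vectors of norm at most $c_0^{-n}K^{n\nu-1}$. The parallelepipeds that they generate tile the space. Hence every point is a convex combination of lattice points within distance

$$D:=(n+1)\,c_0^{-n}K^{n\nu-1}.$$

Apply this to the point $(2D,0)$. We obtain weights $\mu_s\ge0$ summing to one, integers $j_s$, and vectors $\delta_s\in j_s\phi+\mathbb Z^n$ such that

$$DK\le j_s\le3DK,\qquad|\delta_s|_\infty\le DK^{-1/n},\qquad\sum_s\mu_s\delta_s=0 .$$

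The polynomial $b(z):=\sum_s\mu_sz^{2j_s}$ belongs to $\mathcal B_{\mathsf L}$ and has degree at most $6DK$. Using $|e^{ix}-1-ix|\le x^2/2$, we get

$$|1-b(e^{\pm i\theta_l})|=\Big|\sum_s\mu_s\big(e^{2\pi i\delta_{s,l}}-1-2\pi i\delta_{s,l}\big)\Big|\le2\pi^2D^2K^{-2/n}.$$

By Theorem 1 and (10),

$$\Pi_{\mathsf L}(A_T)\le CD^4\big(E_d(K)+T^{2d-1}K^{-4/n}\big).$$

Choose $K=T^{n/(n+4)}$ if $d=1$, and $K=T^{n/(n+2)}$ if $d\ge2$. This gives $\Pi_{\mathsf L}(A_T)\le CT^{p+4(n\nu-1)}$. Taking $\nu=1/n$ for badly approximable $\phi$, and letting $\nu\downarrow1/n$ for almost every $\phi$, completes the proof. ∎

### F. Proof of Proposition 3

Let $P:=[\partial_{\xi_i}\partial_{\xi'_j}k(0,0)]$, so that $h(\xi,0)=|\xi|_P^2+o(|\xi|^2)$. Evenness forces $P=\operatorname{diag}(P_{11},\dots,P_{mm},P_v)$.

Since $\sqrt h$ is a translation-invariant pseudometric,

$$\sqrt{h(\xi,0)}\le N\sqrt{h(\xi/N,0)}\longrightarrow|\xi|_P\qquad(N\to\infty).$$

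Every $f\in B_r$ therefore satisfies $|\tilde f|\le r\sqrt{\Lambda_k}\,|\tilde x|_\infty+r|\tilde v|_{P_v}$. If $r^2\Lambda_k<1$, then (2) applies.

If $r^2\Lambda_k>1$, let $g:=r\Lambda_k^{-1/2}\sum_{j=1}^m\partial_{x'_j}k(\cdot,0)$. By the derivative property recalled in Appendix C, $g$ has norm $r$. It is $C^1$, and its slope $b=\nabla_xg(0,0)$ has nonnegative entries with sum $r\sqrt{\Lambda_k}>1$. Hence $b(z)=1$ for some $z\in(0,1)$. By Lemma 2, $g$ is not δISS. ∎

## References

[1] M. Scandella, M. Bin, and T. Parisini, "Kernel-based learning of stable nonlinear systems," arXiv:2409.10212, 2024.

[2] H. J. van Waarde and R. Sepulchre, "Kernel-based models for system analysis," arXiv:2110.11735, 2021.

[3] Y. Huo, T. Chaffey, and R. Sepulchre, "Kernel modelling of fading memory systems," arXiv:2403.11945, 2024.

[4] F. Bonassi, M. Farina, and R. Scattolini, "Stability of discrete-time feed-forward neural networks in NARX configuration," arXiv:2012.03741, 2020.

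[5] J. Umenberger and I. R. Manchester, "Specialized interior point algorithm for stable nonlinear system identification," arXiv:1803.01066, 2018.

[6] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT Research Laboratory of Electronics, Tech. Rep. 216, 1952.

[7] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[8] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[9] D. Dmitrishin, K. Dyakonov, and A. Stokolos, "Univalent polynomials and Koebe's one-quarter theorem," *Anal. Math. Phys.*, vol. 9, 2019.

[10] B. T. Polyak and P. S. Shcherbakov, "Superstable linear control systems. I. Analysis," *Autom. Remote Control*, vol. 63, 2002.

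[11] F. I. Karpelevich, "On the characteristic roots of matrices with nonnegative elements," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 15, 1951.

[12] W. M. Schmidt, *Diophantine Approximation*. Springer, 1980.

[13] J. P. LaSalle, *The Stability and Control of Discrete Processes*. Springer, 1986.

[14] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[15] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[16] P. L. Duren, *Univalent Functions*. Springer, 1983.
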